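# ERROR BOUNDS AND LIPSCHITZIAN CORRECTIONS FOR CONSTRAINTS OF FINITE RANK WITH TOLERANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a constraint $G(x)\cap C\neq\varnothing$ in Banach spaces, with $C$ closed convex and a closed feasible set. Under two regularity conditions on the multimap $G$, Penot proved in Asplund spaces that bounded multipliers yield a local error bound. Under the same assumptions and a finite rank condition, we show that this bound is realized by a local Lipschitzian retraction onto the feasible set, with an arbitrarily small loss in the constant. In a Hilbert space, the Lipschitz rate can be taken arbitrarily close to $1$. The finite rank condition holds for finitely many variables, and for finitely many $C^1$ constraints on any Banach space. It cannot be omitted in general. Without it we obtain continuous retractions, and Hölderian ones in Hilbert spaces. Metric regularity is not assumed.

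**Key words.** error bounds, feasible set, Lipschitzian retraction, multiplier, selection

**AMS subject classifications.** 49J53, 90C31, 90C46, 54C15, 54C65

## 1. Introduction

The subject of this paper is the restoration of feasibility in the problem

$$(\mathcal P)\qquad \text{minimize } f(x)\quad\text{subject to } G(x)\cap C\neq\varnothing .$$

Here $X,Y$ are Banach spaces, $C\subset Y$ is closed and convex, and the multimap $G:X\rightrightarrows Y$ has a closed graph. We assume that the feasible set $F:=G^{-1}(C)$ is closed, and we measure infeasibility by the gap

$$h(x):=\inf\{d_C(y):y\in G(x)\}.$$

The main theorem of Penot [13, Thm. 15] concerns an Asplund space $X$ and a multimap satisfying two regularity conditions, (R1) and (R2). If the normals to $F$ near $\bar x\in F$ have multipliers bounded at the rate $\theta$, then for every $\beta>\theta$

$$\text{(EB)}\qquad d_F(x)\le\beta h(x)\quad\text{for all } x \text{ near }\bar x .$$

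This gives a nearby feasible point for each $x$ separately. It does not say whether that point can be chosen in a stable way. We call a map $R$ from a neighborhood of $\bar x$ into $F$ a *correction with constant $\beta$* if

$$\|R(x)-x\|\le\beta h(x).$$

A correction fixes the feasible points of its domain, and its existence implies (EB). We ask whether $R$ can be Lipschitzian. Two model cases are the following.

*Example 1.* Let $G=g$ be single-valued and of class $C^1$, with $Y=\mathbb R^m$. This covers finite systems of equalities and inequalities, as well as semidefinite constraints. The map $g'(\bar x)$ need not be onto, and $F$ may have cusps.

*Example 2.* Let $G(x)=g(x)+r(x)B$, where $g$ and $r\ge0$ are of class $C^1$ and $B$ is nonempty, closed, bounded, and convex. The term $r(x)B$ describes a tolerance, as in [13].

Our main result, Theorem 12, keeps the assumptions of [13, Thm. 15], in the form in which its proof uses them (see section 3). It produces a continuous correction with any constant $\beta>\theta$, which moreover satisfies $\|R(x)-x\|\le(1+\eta)d_F(x)$ for a prescribed $\eta>0$. In addition:

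- Under a finite rank condition (FR), $R$ can be taken Lipschitzian. This condition holds whenever $\dim X<\infty$, and in Example 1.
- If (FR) holds and $X$ is a Hilbert space, the Lipschitz rate can be taken to be $1+\eta$.
- In a Hilbert space without (FR), $R$ can be taken Hölderian with any prescribed exponent less than $1$.

In the second case $R$ has, up to the factor $1+\eta$, the two basic metric properties of the projection onto a convex set. Neither factor can be replaced by $1$. For Example 2, when $g'(\bar x)$ has finite rank and (EB) holds, we also obtain Lipschitzian dependence on an additional tolerance level (Theorem 13).

The passage from bounded multipliers to (EB) is known in several forms. See Azé [3], Zheng and Ng [18], Huang, He, and Wei [8], and Wei, Théra, and Yao [16]. Some of these results hold in arbitrary Banach spaces, and we claim no novelty for this step. The continuous case of Theorem 12 rests on Michael's method for paraconvex sets [11]. See also [15], and [4] for retractions whose displacement is controlled by the distance.

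The Lipschitzian assertions are the main contribution. For prox-regular sets in Hilbert spaces the metric projection is locally Lipschitzian [14], but $C^1$ constraints need not define such sets. For $C^1$ constraints in Euclidean spaces satisfying Robinson's condition, Lewis, Nicolae, and Tian [9] construct smooth, almost straight feasible paths between pairs of points. We know of no published result giving a Lipschitzian correction from bounded multipliers and first-order regularity.

Our main tool is a Lipschitzian selector for compact sets that are only almost convex (Theorem 8). For convex sets the Steiner point is such a selector, and applying it to intersections with balls is a classical way to construct retractions [1, Chap. 9]. Induction on dimension, which we use, also underlies the convex selection theory of Fefferman and Shvartsman [7].

Section 2 collects geometric lemmas, and section 3 states the assumptions. Sections 4 and 5 construct the selector and the retractions. The main theorem is in section 6, and section 7 treats the examples and the limits of the result.

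## 2. Preliminaries from nonsmooth analysis

We write $B(x,r)$ and $B[x,r]$ for open and closed balls, $d_S$ for the distance to $S$, and $d_H(S,S'):=\sup|d_S-d_{S'}|$ for the Hausdorff distance. Normal cones $N$ and subdifferentials $\partial$ are taken in the Fréchet sense. Thus $\partial d_S(u)=N(S,u)\cap B_{X^*}$ for $u\in S$. The coderivative of $G$ is

$$D^*G(u,v)(v^*):=\{u^*:(u^*,-v^*)\in N(G,(u,v))\}.$$

We use the approximate projection theorem of Zheng and Ng.

**Lemma 1** (see [17] and [8, Lem. 2.1]). *Let $S$ be a nonempty closed subset of an Asplund space, let $w\notin S$, and let $\gamma\in\,]0,1[$. There exist $u\in S$ and $u^*\in N(S,u)$ with $\|u^*\|=1$ and*
$$\gamma\|w-u\|<\min\{d_S(w),\langle u^*,w-u\rangle\}.$$

The next lemma is a standard decrease principle.

**Lemma 2.** *Let $S,D$ be nonempty closed subsets of a Banach space and let $k>0$. Suppose that for every $x\in S\setminus D$ there is some $x'\in S\setminus\{x\}$ with $\|x'-x\|\le k(d_D(x)-d_D(x'))$. Then $S\cap D\ne\varnothing$ and $d_{S\cap D}\le(k+1)(d_S+d_D)$.*

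*Proof.* Let $x\in S$. Ekeland's principle gives $z\in S$ with $\|z-x\|\le k(d_D(x)-d_D(z))$ for which no point $z'$ as in the assumption exists. Hence $z\in D$, and $d_{S\cap D}(x)\le kd_D(x)$. For any $w$ we get $d_{S\cap D}(w)\le(k+1)\|w-x\|+kd_D(w)$. Take the infimum over $x\in S$. ∎

**Definition 3.** *A nonempty closed set $S$ is $\varepsilon$-convex on a set $U$ if*
$$d_S(w)\le\varepsilon\sum_i\lambda_i\|a_i-w\|$$
*for every finite convex combination $w=\sum_i\lambda_ia_i$ of points of $S\cap U$. When $U$ is the whole space, we say that $S$ is $\varepsilon$-convex.*

For two points $a,b\in S\cap U$ and $t\in[0,1]$, the condition reads

$$d_S(a+t(b-a))\le2\varepsilon t(1-t)\|b-a\|.\tag{1}$$

This is the inequality of intrinsic approximate convexity [12], a primal relative of subsmoothness [2]. The next two lemmas show that $\varepsilon$-convexity survives suitable cuts.

**Lemma 4.** *Let $\eta\in\,]0,1]$, $\varepsilon\le\eta/30$, and $D:=B[c,r]$ with $r>0$. Let $S$ be an $\varepsilon$-convex subset of a Banach space with $(1+\eta)d_S(c)\le r$. Then $S\cap D$ is $(14\varepsilon/\eta)$-convex and*
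$$d_{S\cap D}\le\frac{14}{\eta}(d_S+d_D).\tag{2}$$
*If $S$ is only $\varepsilon$-convex on $B[c,3r]$, the first conclusion remains true and (2) holds on $D$.*

*Proof.* Since $d_S(c)\le(1-\eta/2)r$, there is some $p\in S$ with $\|p-c\|\le(1-\eta/3)r$. Let $x\in S$ with $\rho:=\|x-c\|>r$, and set $x_t:=x+t(p-x)$ for $t\in\,]0,1]$. Then
$$\|x_t-x\|\le2t\rho,\qquad \|x_t-c\|\le\rho-t\eta\rho/3,\qquad d_S(x_t)\le4\varepsilon t\rho<t\eta\rho/6 .$$
So some $x'\in S$ satisfies $\|x'-x\|\le13t\rho/6$ and $\|x'-c\|\le\rho-t\eta\rho/6$. For small $t$ the point $x'$ lies outside $D$, and hence $d_D(x)-d_D(x')\ge t\eta\rho/6$. Lemma 2 with $k=13/\eta$ gives (2).

In the local case, apply the same argument to $S\cap B[c,3r]$. This set contains $x'$ whenever it contains $x$, and its distance function agrees with $d_S$ on $D$.

In both cases, convex combinations of points of $S\cap D$ lie in $D$, so (2) gives the first conclusion. ∎

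**Lemma 5.** *Let $S\subset\mathbb R^n$ be compact and $\varepsilon$-convex, and let $H$ be a hyperplane. Suppose that on each side of $H$ there is a point of $S$ at distance at least $\rho>0$ from $H$. Suppose also that $\operatorname{diam}S\le\Lambda\rho$ and $\varepsilon\le1/(4\Lambda)$. Then*
$$d_{S\cap H}\le3\Lambda(d_S+d_H).$$
*The set $S\cap H$ is $3\Lambda\varepsilon$-convex, and its affine hull has smaller dimension than that of $S$.*

*Proof.* Given $x\in S\setminus H$, take $p\in S$ on the other side of $H$ with $d_H(p)\ge\rho$. By (1), some $x'\in S$ lies within $t\rho/2$ of $x+t(p-x)$. For small $t>0$ it is on the same side as $x$, and
$$d_H(x')\le d_H(x)-t\rho/2,\qquad\|x'-x\|\le(\Lambda+1/2)t\rho .$$
Apply Lemma 2 with $k=2\Lambda+1$, noting that $\Lambda\ge2$. The remaining assertions follow because $H$ is convex and does not contain $S$. ∎

Here and in section 4, $d_H$ with one argument is the distance to the hyperplane $H$. With two sets as arguments it is always the Hausdorff distance.

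**Lemma 6.** *Let $S$ be an $\varepsilon$-convex subset of a Hilbert space, and let $u,u'\in S$ be nearest points to $y,y'$, respectively. Then*
$$\|u-u'\|\le\|y-y'\|+2\varepsilon(d_S(y)+d_S(y')).$$

*Proof.* By (1), $\|y-u\|\le\|y-u-t(u'-u)\|+2\varepsilon t\|u'-u\|$. Letting $t\to0_+$ gives
$$\langle y-u,u'-u\rangle\le2\varepsilon d_S(y)\|u'-u\|.$$
Add the symmetric inequality and use the Cauchy–Schwarz inequality. ∎

## 3. Multipliers and constraint qualification conditions

Fix $\bar x\in F$ and $\bar y\in G(\bar x)\cap C$. The regularity conditions of [13] are as follows.

**(R1)** For every $\sigma>0$, one has $h(x)=\inf\{d_C(y):y\in G(x)\cap B(\bar y,\sigma)\}$ for all $x$ near $\bar x$.

**(R2)** For every $\varepsilon>0$ there is some $\delta>0$ such that
$$\langle u^*,x-u\rangle-\langle v^*,y-v\rangle\le\varepsilon\|x-u\|$$
whenever $u,x\in B(\bar x,\delta)$, $v\in G(u)\cap C\cap B(\bar y,\delta)$, $y\in G(x)\cap B(\bar y,\delta)$, $\|v^*\|\le1$, and $u^*\in D^*G(u,v)(v^*)$.

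Both hold when $G$ is single-valued and of class $C^1$. For $u\in F$ and $\sigma>0$, put
$$M_\sigma(u):=\bigcup\{D^*G(u,v)(\partial d_C(v)):v\in G(u)\cap C\cap B(\bar y,\sigma)\}.$$
Given $\theta>0$, we consider the metric coderivative constraint qualification and the metric Lagrange multiplier property. The latter is needed only for convex objectives.

**(MCCQ)** For every $\sigma>0$, one has $\partial d_F(u)\subset\theta M_\sigma(u)$ for all $u\in F$ near $\bar x$.

**(ML)** For every $\sigma>0$ there is a neighborhood $U$ of $\bar x$ such that $0\in\partial f(u)+\kappa\theta M_\sigma(u)$ whenever a convex function $f$ with Lipschitz rate $\kappa>0$ attains its minimum over $F$ at $u\in U$.

Our standing assumption is the following.

**(A)** The set $C$ is closed convex, $F$ is closed, and (R1), (R2) hold. Moreover, either $X$ is an Asplund space and (MCCQ) holds, or (ML) holds.

*Remark.* The first alternative is the hypothesis of [13, Thm. 15] as used in its proof, from which we also take the sign in (R2). Two points are implicit there, and both are needed even for (EB).

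First, $C$ is convex. To see why this matters, take $G(x_1,x_2)=(x_1,x_2,0)$ and let $C$ be the union of the first axis and the curve $\{(t,t^2,t^4)\}$. Then $F=\mathbb R\times\{0\}$, and (MCCQ) holds with multipliers $(0,s,0)$. However, $d_F(t,t^2)=t^2$ while $h(t,t^2)\le t^4$.

Second, $\sigma$ is arbitrary. Take $G(x)=\{(x^2,0),(x,1/2)\}$ on $\mathbb R$, with $C=\{0\}\times\mathbb R$ and $\bar y=0$. Bounded multipliers exist at $v=(0,1/2)$, yet $F=\{0\}$ and $h(x)=x^2$ near $0$.

The argument that gives the error bound also gives almost convexity.

**Proposition 7.** *Under* (A), *the bound* (EB) *holds for every $\beta>\theta$. Moreover, for every $\varepsilon>0$ the set $F$ is $\varepsilon$-convex on some ball centered at $\bar x$.*

*Proof.* Fix $\varepsilon\in\,]0,1/4]$, and let $\delta$ correspond to $\varepsilon/(2\theta)$ in (R2). Choose $r\in\,]0,\delta/3[$ so that (R1) and the multiplier assumption hold on $B[\bar x,3r]$ with $\sigma=\delta$.

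Let $u\in F\cap B[\bar x,3r]$ and $u^*\in\theta'M_\delta(u)$, where $0<\theta'\le(1+\varepsilon)\theta$. By convexity, $\langle v^*,y-v\rangle\le d_C(y)$ for $v\in C$ and $v^*\in\partial d_C(v)$. Using (R2), and then (R1) to take the infimum over $y$, we get
$$\langle u^*,x-u\rangle\le(1+\varepsilon)\theta h(x)+\varepsilon\|x-u\|\qquad\forall x\in B[\bar x,r].\tag{3}$$

For each $w\in B[\bar x,r]\setminus F$ there is such a pair $(u,u^*)$ with
$$\langle u^*,w-u\rangle\ge(1-\varepsilon)\|w-u\|.\tag{4}$$
In the Asplund case this follows from Lemma 1 and (MCCQ). In the other case, Ekeland's principle gives $u\in F$ with $\|u-w\|\le\|\bar x-w\|$ that minimizes $f:=\|\cdot-w\|+\varepsilon\|\cdot-u\|$ on $F$. Then (ML) gives $u^*\in(1+\varepsilon)\theta M_\delta(u)$ with $-u^*\in\partial f(u)$. The subgradient inequality at $w$ is (4).

Taking $x=w$ in (3) yields $(1-2\varepsilon)d_F(w)\le(1+\varepsilon)\theta h(w)$.

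If $w=\sum\lambda_ia_i$ is a convex combination of points of $F\cap B[\bar x,r]$, average (3) over $x=a_i$. Together with (4), this gives
$$(1-\varepsilon)\|w-u\|\le\varepsilon\sum\lambda_i\|a_i-w\|+\varepsilon\|w-u\|.$$
Thus $F$ is $2\varepsilon$-convex on $B[\bar x,r]$. Since $\varepsilon$ is arbitrarily small, both assertions follow. ∎

## 4. A selection theorem

The Steiner point of the convex hull of an almost convex set may lie outside the set. We therefore select a point by successive cuts.

**Theorem 8.** *For every $n$ there exist $\varepsilon_n,L_n>0$ and a map $s$, defined on the compact $\varepsilon_n$-convex subsets of $\mathbb R^n$, such that*
$$s(S)\in S,\qquad\|s(S)-s(S')\|\le L_n\,d_H(S,S').$$

*Proof.* Let $\mathcal K_k(\varepsilon)$ be the family of compact $\varepsilon$-convex sets whose affine hull has dimension at most $k$. We show by induction on $k\le n$ that $\mathcal K_k(\varepsilon)$ has a Lipschitzian selector for some $\varepsilon>0$. For $k=0$ the sets are singletons.

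Let $s_k$ be a Lipschitzian selector on $\mathcal K_k(\varepsilon')$, where $\varepsilon'\le1$, and put $\varepsilon:=\varepsilon'/(500\sqrt n)$. Below, $S,S'\in\mathcal K_{k+1}(\varepsilon)$ and $\Delta:=d_H(S,S')$. The letter $K$ denotes constants depending only on $n$ and the rate of $s_k$.

*Step 1: interpolation inside $S$.* For $a,b\in S$ and $t\in[0,1]$, set
$$c:=a+t(b-a),\qquad v:=t(1-t)(b-a),\qquad r:=\|v\|.$$
If $r=0$, then $c\in S$, and we put $\Gamma(S,a,b,t):=c$.

Suppose $r>0$. Let $D:=B[c,r]$ and $H:=c+v^\perp$. The points $c\pm v/2$ have the form $a+t_\pm(b-a)$, with $t_\pm\in[0,1]$ and $t_\pm(1-t_\pm)\le\frac32t(1-t)$. By (1),
$$d_S(c)\le2\varepsilon r\le r/2,\qquad d_S(c\pm v/2)\le3\varepsilon r\le r/4 .$$
By Lemma 4 with $\eta=1$, the set $S\cap D$ is $14\varepsilon$-convex. Lemma 5 applies to it with $\rho=r/4$ and $\Lambda=8$. Hence $A:=S\cap D\cap H$ belongs to $\mathcal K_k(336\varepsilon)\subset\mathcal K_k(\varepsilon')$, and
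$$d_A(w)\le336\,(d_S(w)+d_D(w)+d(w,H))\qquad\forall w.\tag{5}$$
Put $\Gamma(S,a,b,t):=s_k(A)$.

In all cases $\Gamma(S,a,b,t)\in S\cap B[c,r]$. This point equals $a$ for $t=0$ and $b$ for $t=1$. We claim that
$$\|\Gamma(S,a,b,t)-\Gamma(S',a',b',t')\|\le K\big(\Delta+\|a-a'\|+\|b-b'\|+|t-t'|\operatorname{diam}S\big).\tag{6}$$

Each of $\|c-c'\|$ and $\|v-v'\|$ is at most the sum of the last three terms in the parentheses. If $r=0$ or $r'=0$, the left side of (6) is at most $\|c-c'\|+\|v-v'\|$, which suffices.

Otherwise, let $w\in A'$. Then $d_S(w)\le\Delta$ and $d_D(w)\le\|c-c'\|+\|v-v'\|$. Since $w-c'$ is orthogonal to $v'$ and has norm at most $r'$,
$$d(w,H)\le\|c-c'\|+r'\|v/r-v'/r'\|\le\|c-c'\|+2\|v-v'\|.$$
By (5) and symmetry, $d_H(A,A')\le K(\Delta+\|c-c'\|+\|v-v'\|)$. This proves (6).

*Step 2: partial selectors.* Let $\omega_i(S)$ and $m_i(S)$ be the length and the midpoint of the smallest interval containing the $i$th coordinates of the points of $S$. Put $\omega(S):=\max_i\omega_i(S)$. Then $\operatorname{diam}S\le\sqrt n\,\omega(S)$. The functions $\omega_i$ and $\omega$ have Lipschitz rate $2$ for the Hausdorff distance, and $m_i$ has rate $1$.

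If $\omega_i(S)\ge\omega(S)/8>0$, Lemma 5 applies to the hyperplane $\{x_i=m_i(S)\}$ with $\rho=\omega(S)/16$ and $\Lambda=16\sqrt n$. So we may define
$$p_i(S):=s_k(S\cap\{x_i=m_i(S)\}).$$
The estimate in Lemma 5 gives $\|p_i(S)-p_i(S')\|\le K\Delta$ whenever both points are defined.

*Step 3: patching.* If $\omega(S)=0$, let $s_{k+1}(S)$ be the only point of $S$. Otherwise set
$$t_i:=\min\{1,(4\omega_i(S)/\omega(S)-1)^+\}.$$
Choose any $z_0\in S$, and for $i=1,\dots,n$ let
$$z_i:=z_{i-1}\ \text{ if }t_i=0,\qquad z_i:=\Gamma(S,z_{i-1},p_i(S),t_i)\ \text{ if }t_i>0.$$
Put $s_{k+1}(S):=z_n\in S$.

If $\Delta\ge\omega(S)/64$, then
$$\|s_{k+1}(S)-s_{k+1}(S')\|\le\Delta+\operatorname{diam}S\le K\Delta.$$
Suppose now that $\Delta<\omega(S)/64$. Then $\omega(S')>0$ and
$$\left|\frac{\omega_i(S)}{\omega(S)}-\frac{\omega_i(S')}{\omega(S')}\right|\le\frac{4\Delta}{\omega(S)}<\frac1{16}.$$
In particular, $|t_i-t_i'|\operatorname{diam}S\le16\sqrt n\,\Delta$.

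Choose $j$ with $\omega_j(S)=\omega(S)$. Then $t_j=t_j'=1$, so that $\|z_j-z_j'\|=\|p_j(S)-p_j(S')\|\le K\Delta$.

For $i>j$, either $t_i=t_i'=0$, or both ratios above exceed $1/8$. In the latter case $p_i(S)$ and $p_i(S')$ are defined, and the formula involving $\Gamma$ is valid for both sets, even if one of $t_i,t_i'$ vanishes. In either case, (6) gives
$$\|z_i-z_i'\|\le K(\Delta+\|z_{i-1}-z_{i-1}'\|).$$
Therefore $\|z_n-z_n'\|\le K\Delta$, which completes the induction. ∎

By equivalence of norms, Theorem 8 holds in every finite dimensional normed space, with other constants.

## 5. Retractions onto almost convex sets

The rate $L_n$ obtained above is large. To reach a rate close to $1$ in the Euclidean case, we apply the selector only to a set that moves very slowly.

**Theorem 9.** *Let $V$ be a finite dimensional normed space and let $\eta\in\,]0,1]$. There exist $\varepsilon,\ell,L>0$ and points $\Pi(x,S)\in S$, defined for all $x\in V$ and all $\varepsilon$-convex sets $S\subset V$, such that*
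$$\|\Pi(x,S)-x\|\le(1+\eta)d_S(x),$$
$$\|\Pi(x,S)-\Pi(x',S')\|\le\ell\|x-x'\|+L\,d_H(S,S').$$
*If $V$ is Euclidean, one can take $\ell=1+\eta$.*

*Proof.* Write $\Delta:=d_H(S,S')$. For a general norm, take $\varepsilon$ small and set
$$D:=B[x,(1+\eta)d_S(x)],\qquad\Pi(x,S):=s(S\cap D).$$
This is well defined by Lemma 4 and Theorem 8. Estimate (2) also holds, trivially, when $x\in S$. For $w\in S'\cap D'$ one has $d_S(w)\le\Delta$ and $d_D(w)\le3\|x-x'\|+2\Delta$. So (2), symmetry, and Theorem 8 give the conclusion.

Now let $V=\mathbb R^n$ be Euclidean, and put $\mu:=\eta/4$. The constants $K$ below depend only on $n$ and $\eta$, and $\varepsilon$ is taken small in terms of these.

*Step 1: an averaged projection.* By Rademacher's theorem, almost every $y$ has a unique nearest point in $S$, namely $P(y)=y-\frac12\nabla d_S^2(y)$. Let $\psi$ be an even $C^\infty$ probability density supported in the unit ball. For $r>0$ put
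$$\Phi(y,r):=\int P(y+r\xi)\psi(\xi)\,d\xi .$$
We give $V\times\mathbb R$ the norm $|(y,r)|:=\|y\|+|r|$. For $x\notin S$, write
$$d:=d_S(x),\qquad p(x):=(x,\mu d),\qquad T(x):=\Phi(p(x)).$$
Then $\|T(x)-x\|\le(1+2\mu)d$.

Let $\Omega$ be the closed ball with center $p(x)$ and radius $\mu d/2$. For $(y,r)\in\Omega$ and $\|\xi\|\le1$, the point $y+r\xi$ lies in $B[x,d/2]$, and its nearest points lie in $B[x,2d]$. For $p,p'\in\Omega$ we therefore have
$$d_S(\Phi(p))\le4\varepsilon d,\qquad\|\Phi(p)-\Phi(p')\|\le|p-p'|+6\varepsilon d,\tag{7}$$
$$\|D\Phi(p)\|\le K,\qquad\|D^2\Phi(p)\|\le K/d.\tag{8}$$
The first estimate holds because $\Phi(p)$ is in the convex hull of $S\cap B[x,2d]$. The second follows from Lemma 6. For (8), differentiate the kernel in
$$\Phi(y,r)-x=r^{-n}\int(P(z)-x)\,\psi((z-y)/r)\,dz,$$
using $r\ge\mu d/2$.

By (7) and Lemma 4 with $\eta=1$, the set
$$A(x):=(S-T(x))\cap B[0,8\varepsilon d]$$
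is $14\varepsilon$-convex. Define
$$\Pi(x,S):=T(x)+s(A(x))\ \text{ if }x\notin S,\qquad\Pi(x,S):=x\ \text{ if }x\in S.$$
Then $\Pi(x,S)\in S$ and $\|\Pi(x,S)-x\|\le(1+2\mu+8\varepsilon)d\le(1+\eta)d$.

*Step 2: dependence on $x$.* Let $x\notin S$ and $\lambda:=\sqrt\varepsilon\,d\le\mu d/2$. For a unit vector $e\in V\times\mathbb R$, set $a:=D\Phi(p(x))e$. By (8),
$$\|\Phi(p(x)+te)-T(x)-ta\|\le K\sqrt\varepsilon\,t\qquad(0\le t\le\lambda).\tag{9}$$
Taking $t=\lambda$ and using (7), we find
$$\|a\|\le1+K\sqrt\varepsilon,\qquad d_S(T(x)+\lambda a)\le K\sqrt\varepsilon\,\lambda .$$
Let $w\in A(x)$ and $u:=T(x)+w\in S$. Since $\|w\|\le8\sqrt\varepsilon\,\lambda$, there is some $b\in S$ with $\|b-u-\lambda a\|\le K\sqrt\varepsilon\,\lambda$. Applying (1) to $u$ and $b$ with parameter $t/\lambda$ gives
$$d_S(u+ta)\le K\sqrt\varepsilon\,t\qquad(0\le t\le\lambda).\tag{10}$$

Let $0<\|x'-x\|\le\lambda/4$. Write $p(x')=p(x)+te$ with $|e|=1$, so that $0<t\le(1+\mu)\|x'-x\|\le\lambda/2$. By (9) and (10),
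$$\|T(x')-T(x)\|\le(1+K\sqrt\varepsilon)t,$$
$$d(w,S-T(x'))=d_S(u+T(x')-T(x))\le K\sqrt\varepsilon\,t .$$
The radii defining $A(x)$ and $A(x')$ differ by at most $8\varepsilon\|x-x'\|$. Hence (2) gives $d(w,A(x'))\le K\sqrt\varepsilon\|x-x'\|$. The roles of $x$ and $x'$ can be exchanged, because $t\le\lambda/2\le\sqrt\varepsilon\,d_S(x')$. Thus
$$d_H(A(x),A(x'))\le K\sqrt\varepsilon\,\|x-x'\|.$$
Theorem 8 now yields
$$\|\Pi(x,S)-\Pi(x',S)\|\le(1+\mu+K\sqrt\varepsilon)\|x-x'\|\le(1+\eta)\|x-x'\|.$$

This local estimate extends to the endpoints of any segment that misses $S$. The map $\Pi(\cdot,S)$ fixes the points of $S$ and is continuous at them, by the displacement bound. If a segment meets $S$, split it at its first and last points in $S$. This gives the estimate for all $x,x'$.

*Step 3: dependence on $S$.* Fix $x$, and let $d:=d_S(x)$ and $d':=d_{S'}(x)$. If $d\le2\Delta$, then
$$\|\Pi(x,S)-\Pi(x,S')\|\le2d+2d'\le10\Delta.$$
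Otherwise $|d-d'|\le\Delta<d/2$, so that $(x,\mu d')\in\Omega$. Integration by parts gives
$$\Phi(y,r)=y+\frac1{2r}\int d_S^2(y+r\xi)\nabla\psi(\xi)\,d\xi .$$
On $B[x,\mu d']$ one has $|d_S^2-d_{S'}^2|\le Kd\Delta$. So the maps $\Phi$ associated with $S$ and $S'$ differ by at most $K\Delta$ at $(x,\mu d')$. By (8), the two points $T(x)$ differ by at most $K\Delta$. By (2), the two sets $A(x)$ are at Hausdorff distance at most $K\Delta$. Theorem 8 completes the proof. ∎

We next treat sets that are almost invariant along a subspace of finite codimension.

**Proposition 10.** *Let $Z$ be a closed subspace of finite codimension in a Banach space $X$, and let $\eta\in\,]0,1]$. There exist $\varepsilon,\nu,\ell,L>0$ with the following property. Given a ball $U:=B[\bar x,\delta]$, let $\mathcal E$ be the family of closed sets $E\ni\bar x$ that are $\varepsilon$-convex on $U$ and satisfy*
$$d_E(u+z)\le\varepsilon\|z\|\qquad(u\in E\cap U,\ z\in Z,\ \|z\|\le\delta).\tag{11}$$
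*Then there are points $R(x,E)\in E$, for $x\in B[\bar x,\nu\delta]$ and $E\in\mathcal E$, such that*
$$\|R(x,E)-x\|\le(1+\eta)d_E(x),$$
$$\|R(x,E)-R(x',E')\|\le\ell\|x-x'\|+L\sup_U|d_E-d_{E'}|.$$
*If $X$ is a Hilbert space, one can take $\ell=1+\eta$.*

*Proof.* Assume $\bar x=0$. Let $Q:X\to V:=X/Z$ be the quotient map, $J$ a linear right inverse of $Q$, and $\pi:=I-JQ$. In the Hilbert case, take for $J$ the isometry onto $Z^\perp$. Let $\Pi$ be given by Theorem 9 for $V$ and $\mu:=\eta/10$, with rate $L_\Pi$ in the set variable. The constants $K$ depend only on $X,Z,J$, and $\varepsilon$ is chosen last.

*Step 1: reaching $E$ within a slice.* Start from $x_0:=x$. Choose $u_j\in E$ with $\|u_j-x_j\|\le(1+\varepsilon)d_E(x_j)$, and put
$$x_{j+1}:=x_j+JQ(u_j-x_j)=u_j-\pi(u_j-x_j).$$
By (11), $d_E(x_{j+1})\le2\varepsilon\|\pi\|d_E(x_j)\le d_E(x_j)/2$. By induction, all the vectors involved have norm at most $K\|x\|$. So (11) is indeed applicable when $\|x\|\le\delta/K$. The sequence converges to a point $x+Jq\in E$ with $\|q\|\le(1+K\varepsilon)d_E(x)$.

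For $z\in Z$ let $E_z:=\{q\in V:z+Jq\in E\}$. Let $r$ be a sufficiently small multiple of $\delta$, the factor depending only on $X,Z,J$. For $\|z\|\le r$ and $\|q\|\le3r$ we have shown that
$$d(q,E_z)\le(1+K\varepsilon)d_E(z+Jq)\le2d_E(z+Jq).\tag{12}$$

*Step 2: retraction within the slices.* Let $\|z\|\le r$. By (12), $E_z$ is $2\|J\|\varepsilon$-convex on $B[0,3r]$. By (11) and (12), $d(0,E_z)\le2\varepsilon r\le r/2$. Lemma 4 shows that $S(z,E):=E_z\cap B[0,r]$ is $K\varepsilon$-convex, and that
$$d(q,S(z,E))\le28\,d_E(z+Jq)\qquad(\|q\|\le r).$$
Put $\Delta:=\sup_U|d_E-d_{E'}|$. For $q\in S(z',E')$, (11) gives $d_E(z+Jq)\le\Delta+\varepsilon\|z-z'\|$. Therefore
$$d_H(S(z,E),S(z',E'))\le28(\Delta+\varepsilon\|z-z'\|).\tag{13}$$

For $\|x\|\le r/(4+\|\pi\|)$ define
$$q(x,E):=\Pi(Qx,S(\pi x,E))-Qx,\qquad R_0(x,E):=x+Jq(x,E)\in E.$$
By (12), the points of $E_{\pi x}$ nearest to $Qx$ have norm at most $3\|x\|\le r$, so they belong to $S(\pi x,E)$. Hence $\|q(x,E)\|\le(1+2\mu)d_E(x)$. By (13), $q$ and $R_0$ satisfy Lipschitz estimates of the required form.

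In the Hilbert case take $R:=R_0$. The decomposition $R_0(x,E)=\pi x+J\Pi(Qx,S(\pi x,E))$ is orthogonal. So the rate in $x$ is at most $1+\mu+28L_\Pi\varepsilon\le1+\eta$.

*Step 3: the displacement for a general norm.* The factor $\|J\|$ remains to be removed. There is nothing to do if $V=\{0\}$. Otherwise we use a Bartle–Graves type section.

Cover the unit sphere of $V$ by finitely many open balls of radius $\mu/(2\|J\|)$, centered at unit vectors $q_j$. Let $(\varphi_j)$ be a subordinate Lipschitzian partition of unity. Choose $a_j\in Q^{-1}(q_j)$ with $\|a_j\|\le1+\mu/2$. On the sphere put
$$\chi(q):=\sum_j\varphi_j(q)\big(a_j+J(q-q_j)\big),$$
and extend $\chi$ by positive homogeneity. Then $\chi$ is Lipschitzian, $Q\chi(q)=q$, and $\|\chi(q)\|\le(1+\mu)\|q\|$.

Let $\|x\|\le\nu\delta$ with $\nu$ small, and put $\tilde x:=x+\chi(q(x,E))$. This point differs from $R_0(x,E)$ by an element of $Z$ of norm at most $Kd_E(x)$. By (11), $d_E(\tilde x)\le K\varepsilon d_E(x)$. Set $R(x,E):=R_0(\tilde x,E)$. The Lipschitz estimate follows by composition, and
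$$\|R(x,E)-x\|\le\big((1+\mu)(1+2\mu)+K\varepsilon\big)d_E(x)\le(1+\eta)d_E(x).\qquad∎$$

Without a finiteness assumption we have a weaker statement. Its first part is Michael's argument [11].

**Proposition 11.** *Let $\eta>0$ and $\tau\in\,]0,1[$. For $\varepsilon$ small enough, every $\varepsilon$-convex subset $S$ of a Banach space $X$ admits a continuous map $R:X\to S$ with $\|R(x)-x\|\le(1+\eta)d_S(x)$. If $X$ is a Hilbert space, $R$ can be taken Hölderian with exponent $\tau$ on bounded sets.*

*Proof.* Suppose $T:X\to X$ is continuous and, for some $a>0$ and $q\in\,]0,1[$,
$$\|T(x)-x\|\le a\,d_S(x),\qquad d_S(T(x))\le q\,d_S(x).\tag{14}$$
Then the iterates $T^k$ converge, uniformly on bounded sets, to a continuous map $R:X\to S$, and
$$\|R(x)-T^k(x)\|\le\frac{aq^k}{1-q}\,d_S(x)\qquad(k\ge0).\tag{15}$$

The open sets $\{x:\|x-u\|<(1+\varepsilon)d_S(x)\}$, for $u\in S$, cover $X\setminus S$. Take a subordinate locally finite partition of unity $(\varphi_u)$. Put $T(x):=\sum_u\varphi_u(x)u$ off $S$, and $T(x):=x$ on $S$. Then (14) holds with $a=1+\varepsilon$ and $q=2\varepsilon(1+\varepsilon)$, and $T$ is continuous. This proves the first assertion.

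In a Hilbert space, the set $D$ of points $x$ having a nearest point in $S$ is dense [6]. Choose one such point $P(x)$ for each $x\in D$, and let $\lambda:=\sqrt\varepsilon<1/4$. Let $W$, with $S\subset W\subset D$, be maximal for the property that distinct points $x,x'\in W$ satisfy
$$\|x-x'\|\ge\lambda\max(d_S(x),d_S(x')).$$
By Lemma 6, $P|_W$ has Lipschitz rate $\Lambda:=1+4\lambda$. Kirszbraun's theorem [5, Chap. 1] extends it to a map $T:X\to X$ with the same rate.

By maximality, each $x\in D$ is within $2\lambda d_S(x)$ of some point of $W$. This gives (14) on $D$, hence on $X$, with $a=1+8\lambda$ and $q=4\lambda$. On a bounded set, (15) yields a constant $K$ such that
$$\|R(x)-R(x')\|\le\Lambda^k\|x-x'\|+Kq^k\qquad\text{for all }k.$$
For $0<\|x-x'\|\le1$, take the least $k$ with $q^k\le\|x-x'\|$. This gives the Hölder exponent $1-\log\Lambda/\log(1/q)$, which tends to $1$ as $\varepsilon\to0$. ∎

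## 6. Constraint qualification conditions and corrections

The finite rank condition is the following.

**(FR)** There is a closed subspace $Z\subset X$ of finite codimension such that, for every $\varepsilon>0$, one has $h(u+z)\le\varepsilon\|z\|$ for all $u\in F$ near $\bar x$ and all $z\in Z$ near $0$.

If $\dim X<\infty$, it holds for every $G$, with $Z=\{0\}$. If $G=g$ is of class $C^1$ and $g'(\bar x)$ has finite rank, it holds with $Z=\ker g'(\bar x)$.

**Theorem 12.** *Assume* (A), *and let $\beta>\theta$ and $\eta>0$. There exist $\alpha>0$ and a continuous map $R:B[\bar x,\alpha]\to F$ such that*
$$\|R(x)-x\|\le\min\{(1+\eta)d_F(x),\ \beta h(x)\}\qquad\forall x\in B[\bar x,\alpha].$$
*Moreover, $\alpha$ and $R$ can be chosen as follows.*

(a) *If* (FR) *holds, $R$ is Lipschitzian.*

(b) *If* (FR) *holds and $X$ is a Hilbert space, $R$ is Lipschitzian with rate $1+\eta$.*

(c) *If $X$ is a Hilbert space and $\tau\in\,]0,1[$ is given, $R$ is Hölderian with exponent $\tau$.*

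*Proof.* Decreasing $\eta$, we may assume that $\eta\le1$ and $\beta':=\beta/(1+\eta)>\theta$. Proposition 7 gives $d_F\le\beta'h$ near $\bar x$. So it suffices to obtain the bound $(1+\eta)d_F(x)$.

Given $\varepsilon\in\,]0,1/30]$, Proposition 7 provides $r>0$ such that $F$ is $\varepsilon$-convex on $B[\bar x,3r]$. By Lemma 4, $S:=F\cap B[\bar x,r]$ is $14\varepsilon$-convex. Also, $d_S=d_F$ on $B[\bar x,r/2]$. For small $\varepsilon$, Proposition 11 gives the first assertion and (c).

Under (FR), take $\varepsilon$ from Proposition 10. Since $d_F(u+z)\le\beta'h(u+z)$ near $\bar x$, the set $E=F$ satisfies (11) for small $\delta$. By Proposition 7, it is also $\varepsilon$-convex on $B[\bar x,\delta]$ for small $\delta$. The map $R(\cdot,F)$ of Proposition 10 gives (a) and (b). ∎

*Remark.* The bound $(1+\eta)d_F$ shows that regularity of the correction costs nothing in the constant. Under (A) and (FR), the infimum of the constants of Lipschitzian corrections equals the infimum of the constants $\beta$ in (EB).

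## 7. Some illustrations

In Example 2, an error bound can be used directly, whatever its origin. The correction can then follow a variable tolerance level $t$. The choice $B=\{0\}$ covers Example 1.

**Theorem 13.** *Let $G$ be as in Example 2, with $C$ closed convex, $F$ closed, and $g'(\bar x)$ of finite rank. Suppose that $d_F\le\theta h$ near $\bar x\in F$. For every $\beta>\theta$ and $\eta>0$ there exist $\alpha,\ell,L>0$ and a map $R:B[\bar x,\alpha]\times\mathbb R_+\to X$ such that $R(x,0)\in F$ and*
$$h(R(x,t))\le t,\qquad\|R(x,t)-x\|\le\beta\,(h(x)-t)^+,$$
$$\|R(x,t)-R(x',t')\|\le\ell\|x-x'\|+L|t-t'|.$$
*If $X$ is a Hilbert space, one can take $\ell=1+\eta$.*

*Proof.* We have $h=\varphi\circ(g,r)$, where $\varphi(y,s):=d(y,C-sB)$ is convex and Lipschitzian on $Y\times\mathbb R_+$. Let $Z:=\ker g'(\bar x)\cap\ker r'(\bar x)$, a subspace of finite codimension. Since $(g,r)$ is strictly differentiable at $\bar x$, for every $\varepsilon>0$ we have
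$$h(w)\le\sum\lambda_ih(a_i)+\varepsilon\sum\lambda_i\|a_i-w\|,\qquad h(u+z)\le h(u)+\varepsilon\|z\|.\tag{16}$$
Here $w=\sum\lambda_ia_i$ is any convex combination of points near $\bar x$, the point $u$ is near $\bar x$, and $z\in Z$ is near $0$.

Put $F_t:=\{h\le t\}$ and fix $\theta<\theta'<\beta'<\beta$. We claim that, on a neighborhood of $\bar x$ independent of $t\ge0$,
$$d_{F_t}\le\beta'(h-t)^+.\tag{17}$$
Take $\varepsilon$ with $1-2\varepsilon\theta'\ge\theta'/\beta'$. For $x$ near $\bar x$ with $h(x)>t$, choose $u\in F$ with $\|u-x\|\le\theta'h(x)$. By (16),
$$h(x+s(u-x))\le(1-s\theta'/\beta')h(x)\qquad(0\le s\le1).$$
For $s:=\min\{1,(\beta'/\theta')(1-t/h(x))\}$, this point lies in $F_t$ and is within $\beta'(h(x)-t)$ of $x$. This proves (17).

Now let $\varepsilon>0$ be arbitrary. By (16) and (17), on a small ball $U$ centered at $\bar x$, all the sets $F_t$ are $\beta'\varepsilon$-convex and satisfy (11) with $\beta'\varepsilon$. They all contain $\bar x$. For $t'<t$, apply (17) at level $t'$ to almost nearest points in $F_t$. This gives $|d_{F_t}-d_{F_{t'}}|\le\beta'|t-t'|$ on $U$.

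Decrease $\eta$ so that $\eta\le1$ and $(1+\eta)\beta'\le\beta$. Proposition 10 then provides $R(x,t):=R(x,F_t)$. Finally, $F_0$ and $F$ coincide near $\bar x$, by the error bound and the closedness of $F$. ∎

The last two examples mark the limits of Theorem 12.

*Example 3: one cannot take $\eta=0$.* In the Euclidean plane let $g(x)=x_2-|x_1|^{3/2}$, $C=\mathbb R_-$, and $\bar x=0$. Since $g'(0)\neq0$, assumptions (A) and (FR) hold.

For $t>0$ and small $s>0$, the feasible point $(s,s^{3/2})$ is closer to $(0,t)$ than the origin is. By symmetry, $(0,t)$ has at least two nearest points in $F$. Along the open segment from $(0,t)$ to either of them, that point is the unique nearest point. So no selection of the metric projection is continuous on a neighborhood of $0$.

No correction has Lipschitz rate $1$ either. Indeed, the fixed points of a nonexpansive map from a Euclidean ball into the plane form a convex set, whereas $F\cap B[0,\alpha]$ is not convex.

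*Example 4: condition* (FR) *cannot be omitted in* (a). Let $X$ be reflexive and not isomorphic to a Hilbert space. By [10], it has an uncomplemented closed subspace $F$. Let $G:X\to X/F$ be the quotient map and $C=\{0\}$. Then (A) holds with $\theta=1$.

Suppose $R$ were a Lipschitzian correction near $0$. The pointwise weak limit of $kR(\cdot/k)$ along a free ultrafilter would be a Lipschitzian retraction of $X$ onto $F$. By a theorem of Lindenstrauss [5, Chap. 7], a reflexive subspace that is a Lipschitzian retract is complemented. This is a contradiction.

For Hilbert spaces in which (FR) fails, we claim only the Hölder estimate of Theorem 12(c).

## 8. Synopsis

In the diagram, (AC) means that for every $\varepsilon>0$ the set $F$ is $\varepsilon$-convex on some ball centered at $\bar x$. Each arrow carries the number of the statement on which it rests.

$$
\begin{array}{rcl}
(\mathrm A)&\overset{7}{\Longrightarrow}&(\mathrm{EB})\wedge(\mathrm{AC})\\[3pt]
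(\mathrm{EB})\wedge(\mathrm{AC})&\overset{11}{\Longrightarrow}&\text{continuous correction (Hölderian if $X$ is a Hilbert space)}\\[3pt]
(\mathrm{EB})\wedge(\mathrm{AC})\wedge(\mathrm{FR})&\overset{10}{\Longrightarrow}&\text{Lipschitzian correction (rate $1+\eta$ if $X$ is a Hilbert space)}
\end{array}
$$
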